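# Systems of Hierarchical Monotone Affine Variational Inequalities of Unbounded Depth Are EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of hierarchical variational inequalities asks for a common solution of several variational inequalities over the set of common solutions of several others. We determine the cost of repeating this construction for monotone affine mappings with integer data over a polyhedron in $\mathbb R^n$. Every solution set is then a convex polyhedron. Nevertheless, when the number of levels is part of the input, solvability is EXPTIME-complete, already on a box with two inequalities per level. Approximating the solution to within $1/2$ is EXPTIME-hard even when it is known to be one of two given 0–1 vectors. Thus no polynomial time method exists, and this conclusion rests on no conjecture. The cost is governed by a parameter $w$, the width: instances of size $\ell$ can be solved in time $(w\ell)^{O(1)}$, but not in time $w^{1-\varepsilon}\ell^{O(1)}$. We also show that the families of 0–1 polytopes that can be generated in polynomial time as solution sets are exactly those whose vertices can be recognized in exponential time.

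## 1. Introduction and Formulations

All spaces below are Euclidean, with standard basis vectors $e_i$, and $a_+=\max\{a,0\}$. Running times refer to deterministic multitape Turing machines. EXPTIME is the class of problems decidable in time $2^{\ell^{O(1)}}$ on inputs of size $\ell$. For a convex set $P$, a mapping $A$, and a family $\mathcal A$ of mappings, put

$$\mathrm{VI}(P,A)=\{x\in P:\langle Ax,y-x\rangle\ge0\ \ \forall y\in P\},\qquad \mathrm{VI}(P,\mathcal A)=\bigcap_{A\in\mathcal A}\mathrm{VI}(P,A).\tag{1}$$

Moudafi and Maingé [1] studied variational inequalities over fixed point sets. Iiduka [2] and Ceng, Ansari, and Yao [3] added a third level. Common solutions at a single level were studied in [4]. Kong, Ceng, Ansari, and Pang [5] combined the two constructions as follows.

**Problem I** (see [5, Problem III]). Let $T:C\to C$ be strictly pseudocontractive, $A$ monotone, $F$ strongly monotone, $V$ contractive, and $S$ nonexpansive. For suitable $\mu,\gamma>0$, find a point of

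$$\mathrm{VI}\big(\mathrm{Fix}(T)\cap\mathrm{VI}(C,A),\ \{\mu F-\gamma V,\ \mu F-\gamma S\}\big).\tag{2}$$

Since $\mathrm{Fix}(T)=\mathrm{VI}(C,I-T)$, this problem has two levels with two inequalities each. In [5], one iterative scheme treats both Problem I and the triple hierarchical problem. Each construction preserves convexity, so one may hope that they can be combined freely at moderate cost. We show that this fails already for affine data.

**Problem II.** Let $C=\{x\in\mathbb R^n:Bx\le c\}$ be given by $m$ inequalities. Let $\mathcal A_1,\dots,\mathcal A_k$ be nonempty finite families of monotone affine mappings $Ax=M_Ax+q_A$ on $\mathbb R^n$. All data are integers. Put

$$\Xi_0=C,\qquad \Xi_j=\mathrm{VI}(\Xi_{j-1},\mathcal A_j),\quad j=1,\dots,k.\tag{3}$$

Decide whether $\Xi_k\ne\emptyset$ and, if so, find a point of $\Xi_k$.

We call $k$ the *depth*. The *size* $\ell$ is $n+m+\sum_j|\mathcal A_j|$ plus the number of bits needed to list the nonzero entries of the data with their positions.

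A monotone affine mapping is *paramonotone* if $\langle M_Ax,x\rangle=0$ implies $M_Ax=0$; see [6]. This holds if it is strongly monotone or inverse strongly monotone. In particular, it holds for $I-T$ when $T$ is an affine strict pseudocontraction. The *width* of an instance is

$$w=w_1\cdots w_k,\qquad w_j=\max\big\{1,\ \#\{A\in\mathcal A_j: A\text{ is not paramonotone}\}\big\}.\tag{4}$$

For an affine subspace $W\subset\mathbb R^n\times\mathbb R^{m'}$, write $[W]=\{x:(x,s)\in W\text{ for some }s\ge0\}$. Our upper bound comes from the following method.

**Algorithm I.** Start with $W_0=\{(x,s):Bx+s=c\}$. For $j=1,\dots,k$, let $L_{j-1}$ be the direction space of $W_{j-1}$ and proceed as follows.

1. Let $U$ be the affine set of all $(x,s,(\lambda^A)_{A\in\mathcal A_j})$ such that
$$(x,s)\in W_{j-1},\qquad (2Ax,-\lambda^A)\in L_{j-1}^\perp\quad\forall A\in\mathcal A_j.\tag{5}$$
Let $Z$ be the subset where $s\ge0$, $\lambda^A\ge0$, and $\langle\lambda^A,s\rangle=0$ for all $A$. If $Z=\emptyset$, report that $\Xi_k=\emptyset$ and stop.
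2. Let $J$ be the set of indices $i$ such that $s_i>0$ somewhere on $Z$, and let $\bar J$ be its complement. Let $U_0$ be the subset of $U$ where $s_{\bar J}=0$ and $\lambda^A_J=0$ for all $A$.
3. Choose $\mathcal A'\subset\mathcal A_j$ with $w_j$ members, including all those that are not paramonotone. Let $W_j$ be the projection of $U_0$ onto the coordinates $(x,s_J,(\lambda^A_{\bar J})_{A\in\mathcal A'})$. Store its equations in reduced row echelon form.

We prove the following statements about Problem II.

(a) Solvability is EXPTIME-complete, even on a box with at most two mappings per level and bounded coefficients. Approximating a solution that is known to exist and be unique is EXPTIME-hard (Theorem 13).

(b) Algorithm I takes time $(w\ell)^{O(1)}$, and no algorithm takes time $w^{1-\varepsilon}\ell^{O(1)}$ (Theorems 12 and 14).

(c) At fixed depth $k$ the problem is solvable in time $\ell^{O(k)}$. For $k\ge8$ the exponent cannot be smaller than $k-6$ (Theorem 14).

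(d) A family of nonempty 0–1 polytopes, one in each dimension, consists of solution sets of instances constructible in polynomial time if and only if its vertices form a language in EXPTIME (Theorem 15).

These results concern finite-dimensional affine data and a growing number of levels. They do not conflict with the asymptotic convergence theorems in [2, 3, 5].

Iteration bounds for two monotone levels are given in [7, 8], and multilevel convex minimization is treated in [9]. Multilevel linear programming with $k$ players is $\Sigma^p_{k-1}$-complete, by Jeroslow [10] and Sugishita and Carvalho [11]. There the lower problems depend on the upper variables, and the feasible sets need not be convex. We know of no earlier unconditional lower bound on the bit complexity of the convex hierarchy (3).

The closest results in method concern succinct descriptions: hierarchically specified linear programs are PSPACE-hard [12], and finite-horizon value iteration is EXPTIME-complete [13]. We borrow the tape encoding of Siegelmann and Sontag [14] and the idea of replacing gates by linear inequalities from [15]. An instance of Problem II, however, is written out in full. Our main observation is that a system of skew-symmetric variational inequalities makes several copies of the dual of the preceding solution cone, and so creates succinctness by itself. The upper bound uses the classical structure of monotone complementarity problems [16] and Chevalley's pure spinors [17].

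## 2. Preliminaries

**Proposition 1** (see [18, 19]). *Gaussian elimination, linear programming, and convex quadratic programming with rational data can be carried out exactly in polynomial time.*

We also recall that if $Q$ is symmetric positive semidefinite and $\bar z$ minimizes $\langle z,Qz\rangle+\langle a,z\rangle$ on a polyhedron $P$, then the set of minimizers is

$$\{z\in P:Q(z-\bar z)=0,\ \langle a,z-\bar z\rangle=0\}.\tag{6}$$

**Proposition 2** (time hierarchy theorem; see [20]). *Let $t(\ell)\ge t'(\ell)\ge\ell$, where $t$ is time constructible and $t'\log t'=o(t)$. Then some language is decidable in time $O(t)$ but not in time $O(t')$. In particular, $\mathrm P\neq\mathrm{EXPTIME}$.*

For a polyhedral cone $K\subset\mathbb R^a$, put

$$K^*=\{v:\langle v,u\rangle\ge0\ \ \forall u\in K\},\qquad K^\square=K\cap[-1,1]^a.$$

Farkas' lemma gives $K^{**}=K$, $(K_1\cap K_2)^*=K_1^*+K_2^*$, and $\{u:Du\ge0\}^*=\{D^\top\lambda:\lambda\ge0\}$.

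**Definition 3.** A *relation* is a polyhedral cone $R\subset\mathbb R^\nu\times\mathbb R^\nu$. The product $R_1R_2$ consists of the pairs $(\xi,\xi'')$ such that $(\xi,\xi')\in R_1$ and $(\xi',\xi'')\in R_2$ for some $\xi'$. The *adjoint* of $R$ is $R^\sharp=\Sigma R^*$, where $\Sigma(v,v')=(v,-v')$.

**Lemma 4** (compare [21, Section 39]). *One has $R^{\sharp\sharp}=R$ and $(R_1R_2)^\sharp=R_1^\sharp R_2^\sharp$.*

*Proof.* The first identity follows from $R^{**}=R$. Next, $(v,v'')\in(R_1R_2)^\sharp$ if and only if

$$(v,0,-v'')\in\big((R_1\times\mathbb R^\nu)\cap(\mathbb R^\nu\times R_2)\big)^*=(R_1^*\times\{0\})+(\{0\}\times R_2^*).$$

This means that $(v,-v')\in R_1^*$ and $(v',-v'')\in R_2^*$ for some $v'$. ∎

Fix a Turing machine with two-way infinite tapes and symbols $0,\dots,\beta/2-1$, where $\beta$ is even and $0$ is the blank. A halting configuration is regarded as its own successor. Cut each tape just to the left of its head. A half-tape $a_1a_2\cdots$, read away from the cut, is encoded by

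$$r=\sum_{i\ge1}2a_i\beta^{-i}\in[0,1),\qquad\text{so that}\quad \beta r\in[2a_1,2a_1+1).\tag{7}$$

The *code* of a configuration consists of a unit vector indicating its state, followed by the numbers (7) for all half-tapes.

**Lemma 5** (compare [14]). *There are an integer $d$ and rational affine functions $\varphi_1,\dots,\varphi_d$, depending only on the machine, with the following property. Let $y_0^*\in\mathbb R^d$ be the code of an initial configuration, preceded by zeros, and put*

$$y^*_{t,i}=\varphi_i(y^*_{t-1},y^*_{t,1},\dots,y^*_{t,i-1})_+,\qquad t\ge1,\ \ 1\le i\le d.\tag{8}$$

*Then the last coordinates of $y_t^*$ form the code of the configuration at time $t$.*

*Proof.* On numbers of the form (7), the function

$$\chi_a(r)=(\beta r-2a+1)_+-(\beta r-2a)_+-(\beta r-2a-1)_++(\beta r-2a-2)_+$$

equals $1$ if $a_1=a$ and $0$ otherwise. A *case* $\kappa$ is a choice of a state and of the first symbol of every half-tape. For a code $z$, let $\delta_\kappa(z)$ be the number of these choices that disagree with $z$. It is an affine function of $z$ and of the values $\chi_a$ at the half-tape codes.

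Removing a first symbol $a$ sends $r$ to $\beta r-2a$, and inserting one sends $r$ to $(r+2a)/\beta$. Hence, in case $\kappa$, the next code is a rational affine function $f_\kappa(z)$. Let the positive integer $c_1$ bound all coordinates of all $f_\kappa$ on the unit cube. Then the code following $z$ is

$$\sum_\kappa\big(f_\kappa(z)-c_1\delta_\kappa(z)\mathbf 1\big)_+,$$

where positive parts are taken coordinatewise. List the positive parts in these formulas in order of evaluation, and then the coordinates of the new code, which equal their own positive parts. This gives (8). ∎

**Lemma 6.** *Let the positive integer $c_2$ bound the absolute values of the coefficients of the $\varphi_i$, and let $\rho=1/(4c_2+1)$. Among all sequences $y_1,\dots,y_N$ satisfying*

$$y_0=y_0^*,\qquad y_{t,i}\ge\varphi_i(y_{t-1},y_{t,1},\dots,y_{t,i-1})_+,$$

*the sequence $y_1^*,\dots,y_N^*$ is the unique minimizer of $\sum_{t,i}\rho^{(t-1)d+i}y_{t,i}$.*

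*Proof.* Put $\Delta_h=y_{t,i}-y^*_{t,i}$ for $h=(t-1)d+i$. The positive part is nonexpansive, so $\Delta_h\ge-c_2\sum_{h'<h}|\Delta_{h'}|$. Therefore

$$|\Delta_h|\le\Delta_h+2c_2\sum_{h'<h}|\Delta_{h'}|.$$

Multiply by $\rho^h$ and sum. Since $2c_2\rho/(1-\rho)=1/2$, we obtain $\sum_h\rho^h\Delta_h\ge\frac12\sum_h\rho^h|\Delta_h|$. ∎

The remaining preliminaries control the numbers produced by Algorithm I.

**Definition 7.** Give the exterior algebra $\bigwedge\mathbb R^\nu$ its standard orthonormal basis. A *Plücker vector* of a subspace $L$ is the exterior product of a basis of $L$. If $L$ is rational, its *height* $H(L)$ is the least norm of an integral Plücker vector, with $H(\{0\})=1$. For an integer matrix $M$, put $\gamma(M)=\prod_{a,b}(1+|M_{ab}|)$.

**Proposition 8** (see [22, Chapter I]). *Rational subspaces satisfy $H(L^\perp)=H(L)$ and $H(L_1\cap L_2)\le H(L_1)H(L_2)$.*

Heights are unchanged by permuting coordinates or passing from $L$ to $L\times\mathbb R^a$. Hadamard's inequality gives $H(\ker M)\le\gamma(M)$. By Cramer's rule, the entries of the reduced echelon basis of $L$ are, up to sign, Plücker coordinates divided by one fixed Plücker coordinate. In particular, $L$ has an integral basis with entries bounded by $H(L)$.

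The next lemma concerns a subspace defined using both $L$ and $L^\perp$. Proposition 8 alone would give a factor $H(L)^2$, and so would double the number of digits at every level. Below, $t_J$ denotes $t$ with its coordinates outside $J$ set to zero.

**Lemma 9.** *Let $L\subset\mathbb R^n\times\mathbb R^{m'}$ be a rational subspace, $\Omega$ a skew-symmetric integer $n\times n$ matrix, and $J\subset\{1,\dots,m'\}$. Then*

$$L(\Omega,J)=\{(x,t):(x,t_J)\in L,\ (\Omega x,-t_{\bar J})\in L^\perp\}$$

*has height at most $\gamma(\Omega)H(L)$.*

*Proof.* We follow the calculus of pure spinors [17]. Put $\nu=n+m'$, extend $\Omega$ by zero to $\mathbb R^\nu$, and regard $\bar J$ as a set of coordinates of $\mathbb R^\nu$. Let $\varepsilon_u$ be exterior multiplication by $u$ and $\iota_u$ its adjoint. Write $\iota_a=\iota_{e_a}$ and $\mathsf c(u,v)=\varepsilon_u+\iota_v$. Operators of the same kind anticommute, and $\varepsilon_u\iota_v+\iota_v\varepsilon_u=\langle u,v\rangle$.

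Let $\phi$ be an integral Plücker vector of $L$ with norm $H(L)$. Then $\mathsf c(u,v)\phi=0$ for $(u,v)\in L\times L^\perp$.

Put $G=\prod_{a<b}(1-\Omega_{ab}\iota_a\iota_b)$. This operator is integral and invertible, and its norm is at most $\gamma(\Omega)$. From

$$\varepsilon_u\iota_a\iota_b=\iota_a\iota_b\varepsilon_u+u_a\iota_b-u_b\iota_a$$

we obtain, one factor at a time,

$$\mathsf c(u,v)G=G\,\mathsf c(u,v+\Omega u).\tag{9}$$

The operator $\mathsf s_i=\mathsf c(e_i,e_i)$ is a signed permutation of the standard basis, and

$$\mathsf c(u,v)\mathsf s_i=-\mathsf s_i\,\mathsf c(u',v'),\tag{10}$$

where $(u',v')$ is obtained by replacing $(u_i,v_i)$ with $(-v_i,-u_i)$. Thus

$$\psi=\Big(\prod_{i\in\bar J}\mathsf s_i\Big)G\phi$$

is nonzero and integral, with $\|\psi\|\le\gamma(\Omega)H(L)$.

Let $\Theta$ perform these replacements for all $i\in\bar J$, followed by $(u,v)\mapsto(u,v+\Omega u)$. It is a linear automorphism preserving $\langle u,v\rangle$. Hence $\Lambda=\Theta^{-1}(L\times L^\perp)$ has dimension $\nu$, and $\langle u,v\rangle=0$ on $\Lambda$. By (9) and (10), $\mathsf c(u,v)\psi=0$ on $\Lambda$. Also,

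$$L':=\{u:(u,0)\in\Lambda\}=L(\Omega,J).$$

The projection of $\Lambda$ onto its second factor has dimension $\nu-\dim L'$. It is orthogonal to $L'$ by polarization, so it equals $L'^\perp$.

Let $\psi_0$ be the nonzero homogeneous component of $\psi$ of least degree. Comparing degrees in $\mathsf c(u,v)\psi=0$ gives $\varepsilon_u\psi_0=0$ for $u\in L'$ and $\iota_v\psi_0=0$ for $v\in L'^\perp$. In an orthonormal basis adapted to $L'\oplus L'^\perp$, each monomial of $\psi_0$ therefore contains all the basis vectors of $L'$ and no others. So $\psi_0$ is an integral Plücker vector of $L'$, and $H(L')\le\|\psi_0\|\le\|\psi\|$. ∎

## 3. Main Results

We begin with the copying mechanism.

**Lemma 10.** *Let $K\subset\mathbb R^a$ be a polyhedral cone, and let $D_1,\dots,D_r$ be $a\times a'$ matrices. The mappings $A_i(u,v)=(D_iv,-D_i^\top u)$ are skew-symmetric, hence monotone, and*

$$\mathrm{VI}\big(K^\square\times[-1,1]^{a'},\{A_1,\dots,A_r\}\big)=\Big(K\cap\bigcap_i\ker D_i^\top\Big)^\square\times\{v:D_iv\in K^*\ \ \forall i\}^\square.\tag{11}$$

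*Proof.* A feasible point $(u,v)$ solves the $i$th inequality exactly when

$$\langle D_iv,u'\rangle-\langle D_i^\top u,v'\rangle\ge0\qquad\forall u'\in K^\square,\ v'\in[-1,1]^{a'}.$$

Both factors contain $0$, and $K^\square$ generates $K$. So this is equivalent to $D_iv\in K^*$ and $D_i^\top u=0$. ∎

Suppose now that each state of a machine carries two marks in $\{0,1\}$, called its *bit* and its *flag*. Run the machine on an input $\omega$. For $p\ge1$, let $g_t^*\in\{0,1\}^p$ list the bits of the states at times $t-p+1,\dots,t$, with $0$ at nonpositive times. Put

$$X(\omega,p,N)=\{g_t^*:1\le t\le N,\ \text{the state at time $t$ has flag }1\}.$$

**Theorem 11.** *Fix a machine with marked states. Given $\omega$ and positive integers $p,r_1,\dots,r_b$, put*

$$N=r_1\cdots r_b,\qquad n_0=|\omega|+p(1+r_1+\dots+r_b),$$

*and assume that $X=X(\omega,p,N)$ is nonempty. In time $O(n_0\log^{O(1)}n_0)$ one can construct an instance of Problem II with the following properties.*

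(i) *The set $C$ is a box, all mappings are linear and skew-symmetric, all coefficients are $O(1)$, and the size is $O(n_0\log n_0)$.*

(ii) *There are at most $b+5$ levels. Level $j\le b$ has $r_j$ mappings, and each later level has one.*

(iii) *For some polytope $Y$ containing $0$, the final solution set is*

$$Y\times\{\tau(1,u):0\le\tau\le1,\ u\in\operatorname{conv}X\}.\tag{12}$$

*The implied constants depend only on the machine.*

*Proof.* The construction has five steps.

*Step 1 (one move of the machine as a relation).* Use Lemmas 5 and 6. Let $\mathrm{bit}(y)$ and $\mathrm{flag}(y)$ be the sums of those state coordinates of $y$ whose respective marks are $1$. Let $\hat\varphi_i$ be $\varphi_i$ with its constant term multiplied by a new variable $\tau$. Consider vectors

$$\xi=(\tau,y,\eta,g,u,\theta)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R.$$

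Here $\eta$ will be the remaining cost, $g$ the last $p$ bits, and $u$ a sum of flagged words with total weight $\theta$. Writing $\delta=\theta'-\theta$, define $(\xi,\xi')\in R$ by

$$\begin{gathered}
\tau'=\tau\ge0,\qquad y'\ge0,\qquad y_i'\ge\hat\varphi_i(\tau,y,y_1',\dots,y'_{i-1})\quad(1\le i\le d),\\
\eta=\sum_{i=1}^d\rho^iy_i'+\rho^d\eta',\qquad g'=(g_2,\dots,g_p,\mathrm{bit}(y')),\\
0\le\delta\le\mathrm{flag}(y'),\qquad 0\le u'-u\le g',\qquad 0\le\delta\mathbf 1-(u'-u)\le\tau\mathbf 1-g'.
\end{gathered}\tag{13}$$

The last line is the usual linearization of a product with a binary variable. If $\tau=1$ and both $g'$ and $\mathrm{flag}(y')$ are binary, it is equivalent to

$$0\le\delta\le\mathrm{flag}(y'),\qquad u'-u=\delta g'.\tag{14}$$

After clearing denominators, $R=\{\zeta:D_0\zeta\ge0\}$. The integer matrix $D_0$ has $a=O(p)$ rows and $O(p)$ nonzero entries, all bounded by a constant.

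*Step 2 (raising the relation to the power $N$).* We divide the coordinates into blocks. In $C$, the first block ranges over $[0,1]^a$ and every other coordinate over $[-1,1]$. After each level, the solution set will be the product of three factors:

- a polytope containing $0$, in the discarded blocks;
- a set $K^\square$, in the current block;
- the full cube, in the unused blocks.

The mappings of the next level neither depend on nor act on discarded blocks. An application of Lemma 10 therefore preserves this form, with the block of $v$ as the new current block.

We also keep a matrix $E_j$ that maps the current cone $K_j$ onto a relation $Q_j$. Initially,

$$K_0=\mathbb R^a_+,\qquad E_0=\Sigma D_0^\top,\qquad Q_0=R^\sharp.$$

At level $j$, take an unused block $v=(v_0,\dots,v_{r_j})$, where each $v_i$ has the dimension of $\xi$. Apply Lemma 10 with

$$D_iv=E_{j-1}^\top\Sigma(v_{i-1},v_i),\qquad i=1,\dots,r_j.$$

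The condition $D_iv\in K_{j-1}^*$ says that $\Sigma(v_{i-1},v_i)\in Q_{j-1}^*$. Hence

$$K_j=\{v:(v_{i-1},v_i)\in Q_{j-1}^\sharp,\ i=1,\dots,r_j\}.$$

With $E_jv=(v_0,v_{r_j})$ we obtain $Q_j=(Q_{j-1}^\sharp)^{r_j}$. By Lemma 4, $Q_j$ equals $R^{r_1\cdots r_j}$ for odd $j$, and its adjoint for even $j$. If $b$ is odd, add a level with $r_{b+1}=1$. In either case, we reach a current cone $K$ and a matrix $E$ with

$$EK=(R^N)^\sharp.\tag{15}$$

*Step 3 (boundary conditions).* On a pair $(\xi_0,\xi_N)$, with $\tau$ the first coordinate of $\xi_0$, we impose

$$y_0=\tau y_0^*,\qquad g_0=u_0=0,\qquad\theta_0=0,\qquad\eta_N=0,\qquad\theta_N=\tau.\tag{16}$$

The only coefficient here with many digits is the code of $\omega=a_1\cdots a_{|\omega|}$. To avoid it, introduce variables $z_i$ with

$$\beta z_i=2a_i\tau+z_{i+1}\quad(1\le i\le|\omega|),\qquad z_{|\omega|+1}=0,$$

and equate the relevant coordinate of $y_0$ to $z_1$. Then (16) takes the form $Gv=0$, where $v=(\xi_0,\xi_N,z)$. The integer matrix $G$ has $a'=O(n_0)$ rows and $O(n_0)$ nonzero entries, all bounded.

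Adjoin an unused block to the current one, so that the cone becomes $K\times\mathbb R^{a'}$, with dual $K^*\times\{0\}$. Apply Lemma 10 with the single matrix

$$Dv=\big(E^\top\Sigma(\xi_0,\xi_N),\,Gv\big).$$

By (15), the new current cone is

$$K'=\{v:(\xi_0,\xi_N)\in R^N,\ Gv=0\}.$$

*Step 4 (selecting the true computation).* Each point of $K'$ comes from a chain $\xi_0,\dots,\xi_N$ satisfying (13) and (16). For this chain,

$$\eta_0=\sum_{t=1}^N\sum_{i=1}^d\rho^{(t-1)d+i}y_{t,i}\ge0,\qquad0\le u_N\le\tau\mathbf 1.\tag{17}$$

Let $\eta^*$ be the value of this sum on $y^*$. For $\tau=1$, Lemma 6 gives $\eta_0\ge\eta^*$, with equality exactly when $y_t=y_t^*$ for all $t$.

In the case of equality, $g_t=g_t^*$. By (14) and (16), the increments $\delta_t=\theta_t-\theta_{t-1}$ form a probability vector supported on the flagged times, and $u_N=\sum_t\delta_tg_t^*$. Conversely, every such probability vector gives a chain with $\tau=1$ and $\eta_0=\eta^*$. One exists because $X\ne\emptyset$.

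Using homogeneity for $\tau>0$ and (17) for $\tau=0$, we conclude that $\eta_0\ge\eta^*\tau$ on $K'$. Moreover, the map $\Pi v=(\tau,u_N)$ sends the face

$$K''=\{v\in K':\eta_0=\eta^*\tau\}$$

onto $\hat X=\{\tau(1,u):\tau\ge0,\ u\in\operatorname{conv}X\}$.

At the next level, use the skew-symmetric mapping whose $\eta_0$ component is $\tau$, whose $\tau$ component is $-\eta_0$, and whose other components vanish. Its variational inequality reads

$$\tau\tilde\eta_0-\eta_0\tilde\tau\ge0\qquad\forall\tilde v\in(K')^\square.$$

For $v\in K''$, the left side is $\tau(\tilde\eta_0-\eta^*\tilde\tau)\ge0$. Conversely, testing with a point of $(K'')^\square$ having $\tilde\tau>0$ forces $\eta_0\le\eta^*\tau$. So this level replaces $K'$ by $K''$.

*Step 5 (removing the auxiliary coordinates).* Lemma 10 with $D=\Pi^\top$ produces the current cone $\hat X^*$. One more application with $D=I$ produces $\hat X$. This gives (12).

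We used at most $b+1$ levels in Step 2 and four afterwards. Each mapping in Step 2 has $O(p)$ nonzero entries, and the last four mappings have $O(n_0)$ altogether. The dimension is $O(n_0)$. All entries are bounded and can be listed using a fixed number of binary counters. This proves the remaining assertions. ∎

We next analyze Algorithm I.

**Theorem 12.** *Algorithm I runs in time $(w\ell)^{O(1)}$, with an absolute exponent. It either correctly reports that $\Xi_k=\emptyset$, or returns $W_k\subset\mathbb R^n\times\mathbb R^{m_k}$ with $[W_k]=\Xi_k\ne\emptyset$ and $m_k\le wm$. Consequently, Problem II is solvable in time $(w\ell)^{O(1)}$.*

*Proof.* Clearly $[W_0]=C$. Assume that $[W_{j-1}]=\Xi_{j-1}$, and write $W=W_{j-1}$ and $L=L_{j-1}$. Put $M_A^\pm=M_A\pm M_A^\top$.

*Step 1 (computing $Z$ and $J$).* Let $(x,s)\in W$ and $s\ge0$. Then $x\in\mathrm{VI}([W],A)$ exactly when $(x,s)$ minimizes $(x',s')\mapsto\langle2Ax,x'\rangle$ on $W\cap\{s'\ge0\}$. By linear programming duality, $\Xi_j$ is therefore the projection of $Z$ onto the $x$ coordinates.

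Fix a rational point $(x^0,s^0)\in W$. By (5), on $U$ we have

$$\sum_A\langle\lambda^A,s\rangle=\sum_A\big(\langle2Ax,x-x^0\rangle+\langle\lambda^A,s^0\rangle\big).\tag{18}$$

The right side is a convex quadratic function. It is nonnegative on the polyhedron $U_+=U\cap\{s\ge0,\ \lambda^A\ge0\ \forall A\}$, and $Z$ is its zero set there. One convex quadratic program decides whether $Z$ is empty. If it is not, (6) describes $Z$ by linear constraints, and linear programming finds $J$.

For $i\in J$, every $\lambda_i^A$ vanishes on $Z$, since otherwise a midpoint of two points of $Z$ would violate complementarity. Hence $Z=U_0\cap U_+$.

*Step 2 ($[W_j]=\Xi_j$).* The direction space of $U_0$ is given by

$$(x,s)\in L,\qquad(2M_Ax,-\lambda^A)\in L^\perp,\qquad s_{\bar J}=0,\qquad\lambda_J^A=0\quad\forall A\in\mathcal A_j.\tag{19}$$

These conditions imply $\langle M_Ax,x\rangle=0$, and so $M_A^+x=0$. For $A\notin\mathcal A'$, paramonotonicity gives $M_Ax=0$. Thus $Ax$ is constant on $U_0$ for each such $A$.

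Take a point of $W_j$ whose coordinates other than $x$ are nonnegative, and lift it to $U_0$. For $A\notin\mathcal A'$, replace $\lambda^A$ by its value at one fixed point of $Z$. Since $Ax$ is constant, the result lies in $U_0\cap U_+=Z$. This proves $[W_j]\subset\Xi_j$. The reverse inclusion follows from $Z\subset U_0$. Finally,

$$m_j=|J|+w_j|\bar J|\le w_jm_{j-1},\qquad m_0=m.$$

*Step 3 (heights of the direction spaces).* By (19), a vector $(x,s_J,(\lambda_{\bar J}^A)_{A\in\mathcal A'})$ belongs to $L_j$ if and only if

$$M_A^+x=0\quad(A\in\mathcal A_j),\qquad (x,s_J+\lambda_{\bar J}^A)\in L(M_A^-,J)\quad(A\in\mathcal A').$$

For the "if" part, take $\lambda^A=0$ for $A\notin\mathcal A'$. Proposition 8, Lemma 9, and the inequality $\gamma(M_A^\pm)\le\gamma(M_A)^2$ now give

$$H(L_j)\le H(L_{j-1})^{w_j}\prod_{A\in\mathcal A_j}\gamma(M_A)^4.$$

Both $H(L_0)$ and the product of all the $\gamma(M_A)$ are at most $2^\ell$. Consequently,

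$$\log_2H(L_j)\le5w\ell\qquad\text{for every }j.\tag{20}$$

*Step 4 (running time).* Let $h_j$ be the least integer such that $W_j$ contains a rational point whose common denominator and numerators are bounded by $h_j$ in absolute value. Then $h_0\le2^\ell$.

Let $z^0\in W_{j-1}$ be such a point. Using integral bases of $L$ and $L^\perp$ with entries bounded by $H(L)$, write the equations of $U_0$ as

$$Gz=G'z^0+g'.$$

Here $G,G',g'$ are integral and do not depend on $z^0$. By (20) and Step 2, their total bit size is $(w\ell)^{O(1)}$, uniformly in $j$. Cramer's rule gives

$$\log_2h_j\le\log_2h_{j-1}+(w\ell)^{O(1)}.$$

Since $k\le\ell$, all $\log_2h_j$ are $(w\ell)^{O(1)}$.

The stored equations of $W_j$ have the reduced echelon basis of $L_j^\perp$ as their coefficient matrix. Their right side is the product of this matrix with any point of $W_j$. They therefore have size $(w\ell)^{O(1)}$, uniformly in $j$. By Step 1 and Proposition 1, each level takes time $(w\ell)^{O(1)}$. A final linear program finds a point of $[W_k]$. ∎

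The main theorem now follows.

**Theorem 13.** *Deciding whether $\Xi_k\ne\emptyset$ in Problem II is EXPTIME-complete under polynomial time many-one reductions. This remains true under the following restrictions:*

(C1) *$C$ is a box, and all coefficients are bounded by an absolute constant;*

(C2) *each level has at most two mappings;*

(C3) *all mappings below the last level are linear and skew-symmetric, and those at the last level have the form $x\mapsto x-q$.*

*Suppose in addition that the last level has one mapping, and that its unique solution $x^*$ is promised to be either $0$ or $e_{n-1}+e_n$. Then deciding which of the two it is, and hence approximating $x^*$ to within $1/2$, is EXPTIME-hard.*

*Proof.* Since $w\le\prod_j2^{|\mathcal A_j|}\le2^\ell$, Theorem 12 places the problem in EXPTIME.

Fix a machine deciding an EXPTIME-complete language. Give flag $1$ exactly to its halting states, and bit $1$ exactly to its accepting state. On input $\omega$ it halts within $2^b$ steps, where $b$ is a polynomial in $|\omega|$. Apply Theorem 11 with $p=1$ and all $r_j=2$. Then $X=\{\alpha\}$, where $\alpha=1$ if $\omega$ is accepted and $\alpha=0$ otherwise. The solution set is

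$$Y\times\{(\tau,\tau\alpha):0\le\tau\le1\},\qquad0\in Y.\tag{21}$$

Add a last level with the mapping $x\mapsto x-2e_n$. Its solution is the metric projection of $2e_n$ onto (21). The minimum of $\tau^2+(\tau\alpha-2)^2$ on $[0,1]$ is attained at $\tau=\alpha$, so

$$x^*=\alpha(e_{n-1}+e_n).$$

This proves the last assertion.

For solvability, add $x\mapsto x-2e_{n-1}$ to the last level. The projection of $2e_{n-1}$ onto (21) is $e_{n-1}+\alpha e_n$. The two inequalities thus have a common solution exactly when $\alpha=1$. ∎

In particular, consider an iterative method whose $t$th iterate can be computed to within $1/4$ in time polynomial in $t$ and $\ell$. By Proposition 2, there are no constants $a,\delta>0$ for which it satisfies $\|x_t-x^*\|\le\ell^at^{-\delta}$ on all these instances.

**Theorem 14.** *The following hold for Problem II.*

(a) *For $0<\varepsilon<1$, no algorithm solves it in time $w^{1-\varepsilon}\ell^{O(1)}$, even with at most two mappings per level.*

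(b) *At fixed depth $k$, it is solvable in time $\ell^{O(k)}$. If $k\ge8$ and $a<k-6$, it is not solvable in time $O(\ell^a)$.*

*Both lower bounds hold for approximating a unique solution to within $1/2$, with $C$ a box.*

*Proof.* The construction in the proof of Theorem 13, with one mapping at the last level, applies to any machine and any $r_1,\dots,r_b$ whose product bounds its running time. It has width at most $r_1\cdots r_b$ and depth at most $b+6$.

(a) By Proposition 2, some language is decidable in time $O(2^{|\omega|})$ but not in time $O(2^{(1-\varepsilon/2)|\omega|})$. Take $b=|\omega|+O(1)$ and $r_j=2$. The supposed algorithm would decide this language in time $2^{(1-\varepsilon)|\omega|}|\omega|^{O(1)}$, a contradiction.

(b) The upper bound follows from Theorem 12 and $w\le\ell^k$. For the lower bound, put $b=k-6$ and choose $a'$ with $\max\{a,1\}<a'<b$. Some language is decidable in time $O(|\omega|^b)$ but not in time $O(|\omega|^{a'})$. Take each $r_j$ to be a sufficiently large constant multiple of $|\omega|+1$. If necessary, insert a level with the zero mapping to make the depth exactly $k$.

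The size and construction time of the instance are $|\omega|\log^{O(1)}|\omega|$. The supposed algorithm would therefore decide the language in time $O(|\omega|^{a'})$, again a contradiction. ∎

Theorems 11 and 12 also identify the 0–1 polytopes that occur as solution sets.

**Theorem 15.** *Let $X_p\subset\{0,1\}^p$ be nonempty for every $p\ge1$. The following are equivalent.*

(i) *The language $\bigcup_pX_p$ belongs to EXPTIME.*

(ii) *In time polynomial in $p$, one can construct an instance of Problem II with*

$$\Xi_k=\{(0,\dots,0,1)\}\times\operatorname{conv}X_p.\tag{22}$$

*When these hold, $C$ can be taken to be a box, with at most two mappings per level.*

*Proof.* Assume (ii). A vector $u\in\{0,1\}^p$ belongs to $X_p$ exactly when it belongs to $\operatorname{conv}X_p$. Theorem 12 and one linear program test this in exponential time.

Assume (i). Consider a machine that, on input $1^p$, runs through all $u\in\{0,1\}^p$ and decides whether $u\in X_p$. For each member, it marks the last letter on its tape and then scans the word. In doing so, it passes through $p$ consecutive states whose bits spell $u$, the last of which is flagged. No flagged state is entered at any other time.

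This machine halts within $2^b$ steps for some polynomial $b=b(p)$, and $X(1^p,p,2^b)=X_p$. Apply Theorem 11 with all $r_j=2$, and write points of (12) as $(x',\tau,u)$. Add a last level with the mapping

$$(x',\tau,u)\mapsto(x',\tau-1,0).$$

It is the gradient of $\frac12\|x'\|^2+\frac12(\tau-1)^2$. The minimizers of this function on (12) form the set (22). ∎

For example, the traveling salesman polytopes are solution sets of instances of polynomial size. Every polyhedron projecting onto them needs superpolynomially many inequalities [23]. By Theorem 12, they are therefore not even projections of solution sets of instances with polynomial size and polynomial width. So the systems in (3) cannot in general be replaced by polynomially many levels with one inequality each over a polyhedron of polynomial size.

We conclude with pairs of the kind that forms the lower level of Problem I.

**Corollary 16.** *Consider Problem II with $\mathcal A_j=\{I-T_j,A_j\}$ at every level, where $A_j$ is monotone and $T_j$ is affine.*

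(a) *If every $T_j$ is strictly pseudocontractive on $\mathbb R^n$, the problem is solvable in polynomial time.*

(b) *If the $T_j$ are only required to be pseudocontractive, solvability is EXPTIME-complete.*

*Proof.* In case (a), each $I-T_j$ is inverse strongly monotone. Hence $w=1$, and Theorem 12 applies. In case (b), $I-T_j$ may be any monotone affine mapping, including zero. Theorem 13 applies. ∎
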